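# A factorization norm determines the privacy-utility trade-off of every statistical query in vertical federated learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning, $K$ parties hold different attributes of the same individuals. Evaluating a loss or a gradient then means estimating the mean of a function $f$ whose arguments belong to different parties, while the whole conversation remains differentially private. The best accuracy achievable without cryptography has been studied for particular functions, such as the inner product, and often under limits on interaction. For a general function it has been unknown even for two parties.

This article determines the sample complexity for *every* function $f$ on finite alphabets, any number of parties and any number of rounds. It is governed by an explicit tensor factorization norm of $f$. The upper and lower bounds match up to a constant change in the accuracy and a factor depending only on $K$, and a two-round protocol attains the upper bound. As consequences, comparing two $d$-level attributes to accuracy $\alpha$ takes $\Theta(\log^2 d/(\alpha\varepsilon)^2)$ samples, and evaluating a single Lipschitz loss can take a number of samples exponential in the number of features held outside the largest party.

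## 1 Introduction

The attributes of one person are often spread over several institutions. A bank knows the income, a hospital the diagnosis, and an insurer the claims. Vertical federated learning aims to train and evaluate models on such data without pooling it [24]. Its basic operation is the *statistical query* [16]: estimate the population mean of a known function $f(x_1,\dots,x_K)$, where $x_j$ is held by party $j$. Risks, gradients, correlations and contingency tables all have this form.

A trusted curator answers any bounded scalar query to accuracy $\alpha$ under $\varepsilon$-differential privacy with $O(1/\alpha^2+1/(\alpha\varepsilon))$ samples [9]. Under computational assumptions, secure computation can replace the curator [5]. Against unbounded adversaries it cannot, as McGregor et al. [18] proved for the inner product. This leaves a basic problem open:

> *Given an arbitrary query $f$, how many samples does the best differentially private protocol need, and can many rounds of interaction reduce that number?*

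We settle this problem for pure differential privacy with $\varepsilon\le1$, and for approximate privacy with small $\delta$. The main results are as follows.

- First, we introduce the **vertical factorization norm** $\Gamma(f)$ (Def. 4.2) and prove that it characterizes the sample complexity of every scalar query (**Theorem 4.1**). The bounds are non-asymptotic, and their constants do not depend on the query, the alphabets or the number of rounds. The same norm gives the large-sample risk of every vector-valued query (**Theorem 4.2**).

- Second, we prove a **Fisher information bound for fully interactive protocols** (**Theorem 4.3**). It compares any protocol with a scheme in which one party is observed directly and each other party releases at most one noisy bit per individual. The proof follows a matrix-valued divergence built from an observer's posterior beliefs.

- Third, we evaluate the norm for two-party queries, comparisons, worst-case bounded queries and Lipschitz losses (**Theorems 4.4–4.7**).

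Sect. 2 reviews earlier work and Sect. 3 defines the model. Sect. 4 presents the results, Sect. 5 discusses their scope, and Sect. 6 concludes. All proofs are in the appendices.

## 2 Related Literature

### 2.1 Multi-Party Differential Privacy

Dwork and Nissim [10] initiated the study of private data analysis on vertically partitioned databases. Two lines of work allow unrestricted interaction.

- **Inner products.** McGregor et al. [18] proved an error bound of $\widetilde\Omega(\sqrt n)$ for the two-party inner product of $n$-bit vectors, and related privacy to information cost. Haitner et al. [14] sharpened the bound and showed that beating it computationally implies key agreement.

- **One bit per party.** Kairouz, Oh and Viswanath [15] proved that randomized response is optimal for every function when each party holds a single bit.

### 2.2 Estimation from Vertically Partitioned Data

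Chakraborty, Auddy and Cai [6] found minimax rates for the correlation of two variables held by two servers. Recent lower bounds for covariance estimation apply to non-interactive protocols [23]. Those for linear regression apply to non-interactive protocols and to a class of two-message protocols [3]. Cohen-Addad et al. [7] studied pattern counting. Amorino and Gloter [1] obtained rates for joint moments and densities when each attribute passes through its own locally private channel.

### 2.3 Privacy-Utility Trade-Off for General Queries

In the central model, the error of a workload of queries is governed by factorization norms [19, 11]. Edmonds, Nikolov and Ullman [11] characterized the non-interactive local model by the approximate $\gamma_2$ norm, which also appears in communication complexity [17]. Their work is the closest in form to ours, and we borrow their idea of turning a dual witness into hard distributions.

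Bounding information through bounded likelihood ratios is standard in local privacy [8, 4]. Hadar et al. [13] proved a round-independent information bound for two-party correlation estimation under communication constraints.

In summary, characterizations covering all queries exist when each individual's record is held in one place. We know of none for records divided among parties.

## 3 General Setup and Framework

### 3.1 Notations

There are $K\ge2$ parties, indexed by $j,l$, and $n$ individuals, indexed by $i$. For functions on a finite set, $\langle f,h\rangle=\sum_xf(x)h(x)$ and $\operatorname{osc}(f)=\max f-\min f$. The symbol $\preceq$ denotes the positive semidefinite order.

| Notation | Meaning |
|---|---|
| $\mathcal X_j$, $d_j$ | Finite alphabet of party $j$ and its size, $d_j\ge2$ |
| $\mathcal X$, $D$ | $\prod_j\mathcal X_j$ and $\prod_jd_j$ |
| $X_i=(X_{1,i},\dots,X_{K,i})$ | Row of individual $i$ |
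| $W$ | Transcript |
| $\nu=\nu_1\otimes\dots\otimes\nu_K$ | Product distribution with full support |
| $\nu_*$ | $\min_x\nu(x)$ |
| $\mathcal H$ | Functions $h:\mathcal X\to\mathbb R$ with $\sum_xh(x)=0$ |

### 3.2 General Setup

The rows are drawn independently from an unknown distribution $P$ on $\mathcal X$. A *protocol* runs as follows.

1. Party $j$ receives its column $(X_{j,1},\dots,X_{j,n})$.
2. At each step $t=1,\dots,T$, a designated party broadcasts a message $W_t$. Its distribution depends only on that party's column and the earlier messages.
3. The output is a function of $W=(W_1,\dots,W_T)$.

**Remark:** The number $T$ is finite but arbitrary, and messages lie in standard Borel spaces. The model covers adaptive speaking orders through empty messages, and public coins through an initial message. It also covers private coins kept across rounds, since a party can resample them given its column and the transcript.

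### 3.3 Privacy and Utility

**Definition 3.1 (Privacy).** A protocol is $(\varepsilon,\delta)$-private if
$$\Pr[W\in A\mid X]\le e^\varepsilon\Pr[W\in A\mid X']+\delta$$
for every event $A$ and all datasets $X,X'$ that differ in one entry $(j,i)$.

This protects each party against a semi-honest coalition of all the others, which sees every message. Throughout, $0<\varepsilon\le1$, and we set
$$\delta_0=(\varepsilon/2)^{2K}D^{-4}.$$

**Definition 3.2 (Utility).** For $f:\mathcal X\to\mathbb R$, the *sample complexity* $n^*(f,\alpha)$ is the least $n$ for which some $(\varepsilon,\delta)$-private protocol satisfies
$$\Pr\big[\,|\text{output}-\mathbb E_Pf|\le\alpha\,\big]\ge 2/3\qquad\text{for every }P.$$
For $f:\mathcal X\to\mathbb R^Q$, the *minimax risk* $\mathcal R_n(f)$ is the infimum of $\sup_P\mathbb E\|\text{output}-\mathbb E_Pf\|_2^2$ over $(\varepsilon,\delta)$-private protocols.

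## 4 A General Characterization of the Privacy-Utility Trade-Off

### 4.1 Theoretical Analysis

A party can privately release a sign of its attribute if the sign is attenuated by a factor of order $\varepsilon$. Another party can multiply such releases and weight the product using its own attribute. The following definitions measure the cost of building $f$ in this way.

**Definition 4.1 (Probe).** A *probe* for party $j$ consists of a set $S\subseteq[K]\setminus\{j\}$ and functions $g_l:\mathcal X_l\to\{-1,1\}$ for $l\in S$. We use $\psi$ both for the probe and for the function
$$\psi(x_{-j})=\prod_{l\in S}\varepsilon\,g_l(x_l).$$
The *trivial* probe has $S=\emptyset$ and $\psi=1$.

**Definition 4.2 (Vertical factorization norm).** A *representation* of $f:\mathcal X\to\mathbb R^Q$ is an identity
$$f(x)=c_0+\sum_{j=1}^K\mathbb E_{\psi\sim\lambda_j}\big[c_j(x_j,\psi)\,\psi(x_{-j})\big],\tag{1}$$
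where $\lambda_j$ is a distribution on probes for party $j$ and $c_0,c_j(x_j,\psi)\in\mathbb R^Q$. Define
$$\Gamma(f)^2=\inf\ \sum_{j=1}^K\max_{x_j}\ \mathbb E_{\psi\sim\lambda_j}\|c_j(x_j,\psi)\|_2^2,$$
with the infimum over all representations. For scalar $f$, let $\Gamma_\alpha(f)=\inf\{\Gamma(f'):\|f-f'\|_\infty\le\alpha\}$.

Note that $\Gamma$ depends on $\varepsilon$ through the probes. We can now state the main result.

**Theorem 4.1 (Sample complexity of every query).** *There is an absolute constant $C$ such that, for every $f:\mathcal X\to\mathbb R$, $0<\alpha\le\operatorname{osc}(f)/3$ and $0\le\delta\le\delta_0$,*
$$C^{-K}\left(\frac{\Gamma_{3\alpha}(f)^2}{\alpha^2}+\frac{\operatorname{osc}(f)}{\alpha\varepsilon}\right)\le n^*(f,\alpha)\le C^{K}\left(\frac{\Gamma_{\alpha/4}(f)^2}{\alpha^2}+\frac{\operatorname{osc}(f)}{\alpha\varepsilon}\right).$$
*A two-round public-coin protocol with $\delta=0$ attains the upper bound.*

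Vector-valued queries, such as gradients, obey the same law for large samples. Put $C_K=4\cdot72^K$.

**Theorem 4.2 (Vector-valued queries).** *For every $f:\mathcal X\to\mathbb R^Q$ and $0\le\delta\le\delta_0$,*
$$\frac{\Gamma(f)^2}{4C_K}\le\liminf_{n\to\infty}n\mathcal R_n(f)\le\limsup_{n\to\infty}n\mathcal R_n(f)\le K9^K\,\Gamma(f)^2.$$

Both lower bounds come from one inequality. For $P$ with full support and $h\in\mathcal H$, the Fisher information of the transcript in direction $h$ is
$$I_P(h)=\mathbb E\left(\mathbb E\Big[\sum_i\frac{h(X_i)}{P(X_i)}\,\Big|\,W\Big]\right)^2.$$
For probe distributions $\lambda=(\lambda_1,\dots,\lambda_K)$, define
$$h_j(x_j;\psi)=\sum_{x_{-j}}h(x)\psi(x_{-j}),\qquad J_{\nu,\lambda}(h)=\sum_{j=1}^K\mathbb E_{\psi\sim\lambda_j}\sum_{x_j}\frac{h_j(x_j;\psi)^2}{\nu_j(x_j)}.$$

**Theorem 4.3 (Information in an interactive transcript).** *Let $P\ge\nu/2$ pointwise and $\delta\le\varepsilon^{2K}\nu_*^2/D^2$. For every $(\varepsilon,\delta)$-private protocol there are probe distributions $\lambda$ such that*
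$$I_P(h)\le C_K\,n\,J_{\nu,\lambda}(h)\qquad\text{for all }h\in\mathcal H.$$

**Remark:**

(1) The same $\lambda$ serves all directions, so this is an inequality between information matrices.

(2) No upper bound on $P/\nu$ is assumed. This allows hard distributions with strongly dependent attributes, and keeps the alphabet sizes out of the constants in Theorem 4.1.

### 4.2 An Optimal Protocol

Fix a representation (1) and a clipping level $L$. Let $u_j(x_j)$ be the contribution of the trivial probe to the $j$th expectation in (1). Divide the rows into $K$ groups of size $b=\lfloor n/K\rfloor$. For each row $i$ in group $j$, draw a public probe $\psi_i\sim\lambda_j$, with set $S_i$ and functions $g_{l,i}$.

1. Each party $l\in S_i$ broadcasts an independent sign $Y_{l,i}$ with mean $(\varepsilon/3)\,g_{l,i}(X_{l,i})$.
2. Party $j$ broadcasts the sum over group $j$ of
$$U_i=u_j(X_{j,i})+\mathbb 1\{S_i\ne\emptyset\}\ \operatorname{clip}_{[-L,L]}\!\big(c_j(X_{j,i},\psi_i)\big)\prod_{l\in S_i}3Y_{l,i},$$
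plus Laplace noise calibrated to a change in one of its own entries.

The output is $c_0$ plus $1/b$ times the total of the $K$ noisy sums. Appendix B gives the analysis.

### 4.3 Applications of the Trade-Off

We assume $\delta\le\delta_0$ in this section. The proofs are in Appendix D.

#### 4.3.1 Two Parties

Recall that $\gamma_2(g)$ is the least value of $\max_{x_1}\|a(x_1)\|_2\cdot\max_{x_2}\|b(x_2)\|_2$ over factorizations $g(x_1,x_2)=\langle a(x_1),b(x_2)\rangle$. Let $\gamma_{2,\alpha}(f)$ be the infimum of $\gamma_2(g)$ over those $g$ for which $f-g$ is uniformly within $\alpha$ of an additive function $u(x_1)+v(x_2)$.

**Theorem 4.4.** *For $K=2$,*
$$\frac{\gamma_{2,\alpha}(f)}{\sqrt2\,\varepsilon}\le\Gamma_\alpha(f)\le\frac{4\gamma_{2,\alpha}(f)}{\varepsilon}+\operatorname{osc}(f)+2\alpha.$$

Thus the two-party trade-off is described by a semidefinite program.

#### 4.3.2 Comparisons

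**Theorem 4.5.** *Let $f(x_1,x_2)=\operatorname{sign}(x_1-x_2)$ on $[d]^2$. For $\alpha\le1/6$ and $d$ larger than an absolute constant,*
$$n^*(f,\alpha)=\Theta\!\left(\frac{\log^2d}{\alpha^2\varepsilon^2}\right).$$

For real-valued attributes and pure privacy, no finite sample size therefore suffices to estimate the mean prediction of this one linear classifier under every distribution.

#### 4.3.3 Bounded Queries

**Theorem 4.6.** *For $\alpha\le1/6$, with constants depending only on $K$,*
$$\max_{\|f\|_\infty\le1}n^*(f,\alpha)=\Theta\!\left(\frac{D}{\max_jd_j}\cdot\frac{1}{\alpha^2\varepsilon^{2(K-1)}}\right).$$

#### 4.3.4 Lipschitz Losses

**Theorem 4.7.** *Let party $j$ hold $p_j\ge1$ features in $[0,1]$, and suppose that $q=\sum_jp_j-\max_jp_j\ge3$. For $\delta=0$ and $\alpha\le1/24$, the largest sample complexity of a query that is $1$-Lipschitz in the $\ell_\infty$ metric is*
$$\Theta\big(\alpha^{-q}\,\varepsilon^{-2(K-1)}\big),$$
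*with constants depending only on $K$ and $q$.*

A trusted curator estimates the same mean with no dependence on the dimension.

## 5 Discussion

### 5.1 Comparison with Earlier Results

| Work | Model | Task | Interaction |
|---|---|---|---|
| [18, 14] | Two parties | Inner product | Unrestricted |
| [15] | One bit per party | Any function | Unrestricted |
| [3] | Two parties | Linear regression | Restricted |
| [23] | Two parties | Covariance | None |
| [11] | Local, undivided records | Any workload | None |
| This article | $K$ parties, divided records | Any query | Unrestricted |

The multi-party result does not follow by merging parties into two groups. For three alphabets of size $d$, Theorem 4.6 gives $d^2/(\alpha^2\varepsilon^4)$. After any two parties are merged, it gives only $d/(\alpha^2\varepsilon^2)$.

Haitner et al. [14, Sect. 1.4] ask for a characterization that goes beyond the inner product. Their question concerns the cryptographic assumptions needed to beat the information-theoretic limits. Theorem 4.1 identifies those limits for all statistical queries, but it does not address the assumptions.

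### 5.2 Scope of the Results

The constants are exponential in $K$, and Theorem 4.2 is asymptotic in $n$. The threshold $\delta_0$ is independent of $n$ and $\alpha$, but it shrinks with the alphabet size. We do not claim that $\Gamma$ can be computed efficiently for $K\ge3$.

## 6 Conclusion

One norm determines how accurately a statistical query can be answered on vertically partitioned data under differential privacy. For a fixed number of parties, two rounds are optimal up to constant factors. It remains open whether the characterization holds for $\delta$ polynomially small in $n$ on arbitrarily large alphabets, and whether vector-valued queries admit a non-asymptotic version.

## References

[1] C. Amorino and A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416.

[2] W. Anderson and R. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 1969.

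[3] A. Auddy, T. T. Cai and A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.

[4] L. Barnes, W.-N. Chen and A. Özgür. Fisher information under local differential privacy. *IEEE JSAIT*, 2020.

[5] A. Beimel, K. Nissim and E. Omri. Distributed private data analysis: simultaneously solving how and what. *CRYPTO*, 2008.

[6] A. Chakraborty, A. Auddy and T. T. Cai. When data can't meet: estimating correlation across privacy barriers. *NeurIPS*, 2025.

[7] V. Cohen-Addad, P. Kacham, V. Mirrokni and P. Zhong. Differentially private vertical federated learning primitives. *TPDP*, 2023.

[8] J. Duchi, M. Jordan and M. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.

[9] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[10] C. Dwork and K. Nissim. Privacy-preserving datamining on vertically partitioned databases. *CRYPTO*, 2004.

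[11] A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[12] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[13] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[14] I. Haitner, N. Mazor, J. Silbak and E. Tsfadia. On the complexity of two-party differential privacy. *STOC*, 2022. arXiv:2108.07664.

[15] P. Kairouz, S. Oh and P. Viswanath. Differentially private multi-party computation: optimality of non-interactive randomized response. arXiv:1407.1546.

[16] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

[17] N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Struct. Algorithms*, 2009.

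[18] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

[19] A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

[20] A. Pietsch. Absolut $p$-summierende Abbildungen in normierten Räumen. *Studia Math.*, 1967.

[21] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

[22] S. Srinivasan and A. Yehudayoff. The discrepancy of greater-than. Preprint, 2023.

[23] Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070.

[24] Q. Yang, Y. Liu, T. Chen and Y. Tong. Federated machine learning: concept and applications. *ACM TIST*, 2019.

# Appendix

## A Theoretical Analysis of Interactive Transcripts

In Sects. A.1–A.3 the rows have the product distribution $\nu$. We use the following standard property of protocols, as in [18].

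**Property 1.** Given $W_{\le t}$, the columns are independent. At each step, only the posterior of the speaker's column changes.

This follows by induction. Given $W_{<t}$, the pair formed by the speaker's column and $W_t$ is independent of the other columns.

Define random vectors in $\mathbb R^{\mathcal X_j}$ by
$$\xi_{j,i}(x)=\frac{\mathbb 1\{X_{j,i}=x\}}{\nu_j(x)}-1,\qquad a_{j,i}=\mathbb E[\xi_{j,i}\mid W],\qquad m_{j,i}=\mathbb E[\xi_{j,i}\mid W,X_{j,-i}],$$
where $X_{j,-i}$ is column $j$ without entry $i$. Thus $1+a_{j,i}$ and $1+m_{j,i}$ are ratios of posterior to prior beliefs. By Property 1, $m_{j,i}$ is unchanged if we also condition on the other columns.

### A.1 A matrix divergence for posterior beliefs

Fix a party $j$ and a time $t$, and omit them from the notation. Let $V=(1,\xi_{j,1},\dots,\xi_{j,n})$, with blocks numbered $0,\dots,n$, and let $e_0$ be the unit vector of block $0$. Put
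$$\bar V=\mathbb E[V\mid W_{\le t}],\qquad M=\mathbb E[VV^\top\mid W_{\le t}].$$
Let $N$ agree with $M$ on the diagonal blocks $1,\dots,n$ and vanish elsewhere, including at $(0,0)$. With $\dagger$ denoting the pseudoinverse, define
$$G=(M-N)(M+N)^\dagger(M-N),\qquad R=4N(M+N)^\dagger N.$$
The matrix $G$ is an analogue of the triangular discrimination $(p-q)^2/(p+q)$. It equals $M+N$ minus four times the parallel sum of $M$ and $N$ [2].

**Lemma A.1.** *The following hold.*

1. *$G-R=M-3N$ and $0\preceq R\preceq4N$.*
2. *As $t$ increases, $G-R$ is a martingale and $G$ is a submartingale in the order $\preceq$.*
3. *$G\succeq\bar V\bar V^\top$, and $G=e_0e_0^\top$ at $t=0$.*
4. *At $t=T$, the diagonal blocks satisfy $G[i,i]\preceq2\,\mathbb E[m_{j,i}m_{j,i}^\top\mid W]$ for $i\ge1$.*

*Proof.* Let $A=M+N$. Since $M,N\succeq0$, their ranges lie in the range of $A$. Hence
$$u^\top Gu=\max_w\{2w^\top(M-N)u-w^\top Aw\},\qquad u^\top Ru=\max_w\{4w^\top Nu-w^\top Aw\}.\tag{2}$$

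*Part 1.* Expanding $G=(A-2N)A^\dagger(A-2N)$ gives $G=A-4N+R$. Replacing $A$ by the smaller matrix $N$ in the second formula of (2) gives $R\preceq4N$. In particular, all these matrices are bounded.

*Part 2.* Both $M$ and $N$ are martingales. By (2), $u^\top Gu$ is a maximum of linear functions of $(M,N)$, so it is a submartingale.

*Part 3.* Taking $w=(\bar V^\top u)e_0$ in (2) gives $u^\top Gu\ge(\bar V^\top u)^2$. At $t=0$ the vectors $\xi_{j,i}$ are independent and centered. Then $M-N=e_0e_0^\top$ and $A=e_0e_0^\top+2N$, so $G=e_0e_0^\top$.

*Part 4.* All expectations in this part are conditional on $W$. Let $u$ be supported on block $i$. For any $w$, put $Z=w^\top V-w_i^\top\xi_{j,i}$, which is a function of $X_{j,-i}$. Then
$$w^\top(M-N)u=\mathbb E[Z\,u_i^\top\xi_{j,i}]=\mathbb E[Z\,u_i^\top m_{j,i}].$$
Also $\mathbb EZ^2\le2\mathbb E(w^\top V)^2+2\mathbb E(w_i^\top\xi_{j,i})^2\le2w^\top Aw$. Therefore
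$$2w^\top(M-N)u\le\tfrac12\mathbb EZ^2+2\mathbb E(u_i^\top m_{j,i})^2\le w^\top Aw+2\mathbb E(u_i^\top m_{j,i})^2.$$
Now apply (2). ∎

### A.2 From the whole dataset to single rows

For $S\subseteq[K]$, let $h_S$ be the marginal of $h$ on the coordinates in $S$. Write
$$h_S[(v_l)_{l\in S}]=\sum_{x_S}h_S(x_S)\prod_{l\in S}v_l(x_l).$$
The next lemma removes all cross terms between rows. It holds for every protocol, private or not.

**Lemma A.2.** *For every nonempty $S$,*
$$\mathbb E\Big(\sum_ih_S[(a_{l,i})_{l\in S}]\Big)^2\le2^{|S|+1}\sum_{j\in S}\sum_i\mathbb E\,h_S\big[\xi_{j,i},(m_{l,i})_{l\in S\setminus j}\big]^2.$$

*Proof.* Consider the tensor product of the spaces containing the vectors $V_l$, $l\in S$. Let $\tau$ be the vector that equals $h_S$ on each block $(i,\dots,i)$ with $i\ge1$ and vanishes elsewhere. Define
$$\Phi_t=\tau^\top\Big(\bigotimes_{l\in S}G_{l,t}\Big)\tau,\qquad\Theta_{j,t}=\tau^\top\Big(R_{j,t}\otimes\bigotimes_{l\in S\setminus j}G_{l,t}\Big)\tau,$$
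where each factor acts on its own party's space. We repeatedly use the fact that a tensor product of positive semidefinite matrices is monotone in each factor.

We claim that $\Phi_t-\sum_{j\in S}\Theta_{j,t}$ is a supermartingale. If the speaker is outside $S$, nothing changes. If the speaker is $j\in S$, only the matrices of party $j$ change, by Property 1. There are then two kinds of terms.

- The difference $\Phi-\Theta_j$ depends on party $j$ linearly through $G_j-R_j$. Its increment has conditional mean zero.
- For $l\ne j$, the term $\Theta_l$ depends on party $j$ linearly and monotonically through $G_j$. Its increment has nonnegative conditional mean.

This proves the claim. By Lemma A.1(3), $\Phi_0=0$. Since $\Theta_{j,0}\ge0$,
$$\mathbb E\Phi_T\le\sum_{j\in S}\mathbb E\Theta_{j,T}.\tag{3}$$

**Bounding $\Phi_T$ from below.** Lemma A.1(3) gives
$$\Phi_T\ge\Big\langle\tau,\bigotimes_{l\in S}\bar V_{l,T}\Big\rangle^2=\Big(\sum_ih_S[(a_{l,i})_{l\in S}]\Big)^2.$$

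**Bounding $\Theta_{j,T}$ from above.** Replace $R_j$ by $4N_j$. As $N_j$ is block diagonal, the terms involving two different rows vanish. With Lemma A.1(4),
$$\begin{aligned}\Theta_{j,T}&\le4\sum_ih_S^\top\Big(N_j[i,i]\otimes\bigotimes_{l\in S\setminus j}G_l[i,i]\Big)h_S\\&\le2^{|S|+1}\sum_ih_S^\top\Big(\mathbb E[\xi_{j,i}\xi_{j,i}^\top\mid W]\otimes\bigotimes_{l\in S\setminus j}\mathbb E[m_{l,i}m_{l,i}^\top\mid W]\Big)h_S.\end{aligned}$$
Given $W$, the vectors in the last line depend on different columns and are independent. So the $i$th summand equals $\mathbb E\big[h_S[\xi_{j,i},(m_{l,i})_{l\in S\setminus j}]^2\mid W\big]$. Substituting both bounds into (3) proves the lemma. ∎

### A.3 The effect of privacy on a single row

Let $\lambda_j^0$ be the probe distribution that uses all parties other than $j$, with independent uniform signs $g_l(x_l)$. The products $\prod_{l\ne j}g_l(x_l)$ for different $x_{-j}$ are orthonormal, so
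$$\mathbb E_{\psi\sim\lambda_j^0}\sum_{x_j}\frac{h_j(x_j;\psi)^2}{\nu_j(x_j)}=\varepsilon^{2(K-1)}\sum_x\frac{h(x)^2}{\nu_j(x_j)}\ge\varepsilon^{2(K-1)}\|h\|_2^2.\tag{4}$$

**Lemma A.3.** *Suppose the protocol is $(\varepsilon,\delta)$-private with $\delta\le\varepsilon^{2K}\nu_*^2/D^2$. For each $i$, $S$ and $j\in S$, there is a distribution $\mu$ on probes for party $j$ such that, for all $h$,*
$$\mathbb E\,h_S\big[\xi_{j,i},(m_{l,i})_{l\in S\setminus j}\big]^2\le9^K\,\mathbb E_{\psi\sim\mu}\sum_{x_j}\frac{h_j(x_j;\psi)^2}{\nu_j(x_j)}.$$

*Proof.* Fix all entries except $(l,i)$. Let $F_x$ be the law of $W$ when $X_{l,i}=x$, and let $\bar F=\sum_x\nu_l(x)F_x$. Bayes' rule gives $1+m_{l,i}(x)=dF_x/d\bar F$. Since $e^\varepsilon\le1+2\varepsilon$, privacy implies
$$F_x(A)\le(1+2\varepsilon)\bar F(A)+\delta,\qquad\bar F(A)\le(1+2\varepsilon)F_x(A)+\delta.$$
Apply the first inequality to $\{m_{l,i}(x)>3\varepsilon\}$ and the second to $\{m_{l,i}(x)<-3\varepsilon\}$. Each event has $\bar F$-probability at most $\delta/\varepsilon$. Hence the event
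$$\mathcal E=\{\|m_{l,i}\|_\infty\le3\varepsilon\text{ for all }l\}$$
fails with probability at most $2KD\delta/\varepsilon$.

**The contribution of $\mathcal E$.** Condition on $W$ and all entries except $(j,i)$. This determines every $m_{l,i}$. On $\mathcal E$, the conditional law of $X_{j,i}$ is $\nu_j(1+m_{j,i})\le4\nu_j$. Put $\beta(x)=h_S[\mathbb 1_x,(m_{l,i})_{l\in S\setminus j}]$ for $x\in\mathcal X_j$. The quantity being squared is
$$\frac{\beta(X_{j,i})}{\nu_j(X_{j,i})}-\sum_x\beta(x).$$
Its conditional second moment is at most $4\operatorname{Var}_{\nu_j}(\beta/\nu_j)\le4\sum_x\beta(x)^2/\nu_j(x)$.

On $\mathcal E$, draw independent random sign functions $g_l$ with means $m_{l,i}/(3\varepsilon)$, for $l\in S\setminus j$. Let $\psi$ be the resulting probe. Then $\beta(x)=3^{|S|-1}\mathbb E_g\,h_j(x;\psi)$. Outside $\mathcal E$, let $\psi$ be trivial. The law of $\psi$ does not depend on $h$. By Jensen's inequality, $\mathcal E$ contributes at most
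$$4\cdot9^{K-1}\,\mathbb E_\psi\sum_x h_j(x;\psi)^2/\nu_j(x).$$

**The contribution of the complement.** The entries of $\xi_{l,i}$ and $m_{l,i}$ are at most $1/\min\nu_l$ in absolute value. The complement therefore contributes at most
$$\frac{2KD\delta}{\varepsilon}\cdot\frac{\|h\|_1^2}{\nu_*^2}\le2K\varepsilon^{2(K-1)}\|h\|_2^2,$$
where we used $\|h\|_1^2\le D\|h\|_2^2$. This is at most $2K$ times the left side of (4).

Let $\mu$ be the mixture of the law of $\psi$ and $\lambda_j^0$, with weights proportional to $4\cdot9^{K-1}$ and $2K$. These two numbers sum to at most $9^K$. ∎

### A.4 Analysis of Theorem 4.3

*Proof.* **Product distributions.** We have $h(X_i)/\nu(X_i)=h_{[K]}[(1+\xi_{l,i})_l]$. By Property 1 and $\sum_xh(x)=0$,
$$\mathbb E\Big[\sum_i\frac{h(X_i)}{\nu(X_i)}\,\Big|\,W\Big]=\sum_{S\ne\emptyset}\sum_ih_S[(a_{l,i})_{l\in S}].$$
Apply Cauchy–Schwarz over $S$, followed by Lemmas A.2 and A.3. For each $j$, let $\lambda_j$ be the average of the $n2^{K-1}$ distributions $\mu$ indexed by $i$ and $S\ni j$. This gives
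$$I_\nu(h)\le2^K\cdot2^{K+1}\cdot9^K\cdot n2^{K-1}J_{\nu,\lambda}(h)=72^Kn\,J_{\nu,\lambda}(h).\tag{5}$$

**General distributions.** Write $P=(\nu+P')/2$, where $P'$ is a distribution. Generate row $i$ by tossing a fair coin $B_i$, then drawing from $\nu$ if $B_i=1$ and from $P'$ if $B_i=0$. Given $X_i$, the transcript is independent of $B_i$. So for every bounded $\varphi$,
$$\mathbb E\Big[\varphi(W)\frac{h(X_i)}{P(X_i)}\Big]=\sum_xh(x)\,\mathbb E[\varphi(W)\mid X_i=x]=2\,\mathbb E\Big[\varphi(W)B_i\frac{h(X_i)}{\nu(X_i)}\Big].$$
Thus $h(X_i)/P(X_i)$ and $2B_ih(X_i)/\nu(X_i)$ have the same conditional mean given $W$. Let $Z$ consist of all the coins and all rows with $B_i=0$. Jensen's inequality gives
$$I_P(h)\le4\,\mathbb E\left(\mathbb E\Big[\sum_{i:B_i=1}\frac{h(X_i)}{\nu(X_i)}\,\Big|\,W,Z\Big]\right)^2.$$
Given $Z$, the remaining rows are independent with law $\nu$. Fixing the rows recorded in $Z$ leaves an $(\varepsilon,\delta)$-private protocol on at most $n$ rows. Apply (5) to that protocol and average the resulting $\lambda$ over $Z$. ∎

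## B Proof of the Characterization for Scalar Queries

### B.1 The dual norm

We use Sion's minimax theorem [21]: for a continuous convex-concave function on a product of convex sets, one of which is compact, the infimum and supremum may be exchanged.

**Property 2 (Mixing representations).** Let $(\lambda,c)$ and $(\lambda',c')$ represent $f$ and $f'$, and let $s\in[0,1]$. Set
$$\lambda_j''=s\lambda_j+(1-s)\lambda_j',\qquad c_j''=\frac{s\lambda_jc_j+(1-s)\lambda_j'c_j'}{\lambda_j''}$$
on the support of $\lambda_j''$. With the constants averaged, this represents $sf+(1-s)f'$. By Jensen's inequality, for each $j$ and $x_j$,
$$\mathbb E_{\lambda_j''}\|c_j''\|_2^2\le s\,\mathbb E_{\lambda_j}\|c_j\|_2^2+(1-s)\,\mathbb E_{\lambda_j'}\|c_j'\|_2^2.$$

Every $f$ has a representation. Use a single party $j$, the distribution $\lambda_j^0$, and $c_j(x_j,\psi)=\varepsilon^{-2(K-1)}\sum_{x_{-j}}f(x)\psi(x_{-j})$. For scalar $f$, orthonormality and the best choice of $j$ give
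$$\Gamma(f)^2\le\frac{D}{\max_jd_j}\cdot\frac{\|f\|_\infty^2}{\varepsilon^{2(K-1)}}.\tag{6}$$
So $\Gamma$ is a finite seminorm that vanishes on constants.

For $h\in\mathcal H$, define $\Gamma^*(h)^2=\inf_\nu\max_\lambda J_{\nu,\lambda}(h)$. By (4), this is positive when $h\ne0$. The next lemma is a finite-dimensional form of Pietsch's domination argument [20].

**Lemma B.1.** *For scalar $f$ and every $h\in\mathcal H$,*
$$\langle f,h\rangle\le\Gamma_\alpha(f)\,\Gamma^*(h)+\alpha\|h\|_1.\tag{7}$$
*If $\Gamma_\alpha(f)>0$, some $h\in\mathcal H$ satisfies $\Gamma^*(h)=1$ and $\langle f,h\rangle\ge\frac12\Gamma_\alpha(f)+\alpha\|h\|_1$.*

*Proof.* If $g$ has a representation (1), then $\langle g,h\rangle=\sum_j\sum_{x_j}\mathbb E_{\lambda_j}[c_j(x_j,\psi)h_j(x_j;\psi)]$. Optimizing the weights by Cauchy–Schwarz gives
$$\sup_{\Gamma(g)\le1}\langle g,h\rangle^2=\max_\lambda\sum_j\Big(\sum_{x_j}\sqrt{\mathbb E_{\lambda_j}h_j(x_j;\psi)^2}\Big)^2=\max_\lambda\inf_\nu J_{\nu,\lambda}(h).$$
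The function $J$ is linear in $\lambda$ and convex in $(\nu_1,\dots,\nu_K)$. By Sion's theorem, the right side equals $\Gamma^*(h)^2$. Inequality (7) follows.

For the second claim, $f$ lies outside the convex set $\{g+e:\Gamma(g)\le\Gamma_\alpha(f)/2,\ \|e\|_\infty\le\alpha\}$. So there is a nonzero $h$ such that $\langle f,h\rangle$ is at least the supremum of $\langle\cdot,h\rangle$ over this set. The set contains all constants, which forces $h\in\mathcal H$. The supremum then equals $\frac12\Gamma_\alpha(f)\Gamma^*(h)+\alpha\|h\|_1$. Rescale $h$. ∎

### B.2 The lower bound in Theorem 4.1

*Proof.* Suppose a protocol achieves accuracy $\alpha$ with $n$ rows. If the means of $f$ under two distributions differ by $3\alpha$, then some transcript event has probabilities differing by at least $1/3$ under them.

**The first term.** Assume $\gamma=\Gamma_{3\alpha}(f)>0$, and take $h$ from Lemma B.1 at level $3\alpha$. Choose $\nu$ with $\max_\lambda J_{\nu,\lambda}(h)\le2$, then average each $\nu_j$ with the uniform distribution. Now $\max_\lambda J_{\nu,\lambda}(h)\le4$ and $\nu_*\ge2^{-K}/D$. Hence $\delta\le\delta_0$ meets the condition of Theorem 4.3. Define
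$$P_\theta=\frac\nu2+\frac{|h|}{2\|h\|_1}+\theta h,\qquad|\theta|\le\theta_0:=\frac{3\alpha}{2\langle f,h\rangle}\le\min\Big\{\frac1{2\|h\|_1},\frac{3\alpha}\gamma\Big\}.$$
Each $P_\theta$ is a distribution with $P_\theta\ge\nu/2$. The means of $f$ at $\pm\theta_0$ differ by $3\alpha$. For every event $A$, Theorem 4.3 gives
$$\Big|\frac d{d\theta}\Pr\nolimits_\theta[W\in A]\Big|=\Big|\mathbb E_\theta\Big[\mathbb 1_A(W)\sum_i\frac{h(X_i)}{P_\theta(X_i)}\Big]\Big|\le\sqrt{I_{P_\theta}(h)}\le2\sqrt{C_Kn}.$$
Integrating yields $1/3\le12\alpha\sqrt{C_Kn}/\gamma$. Thus $n\ge\gamma^2/(1296\,C_K\alpha^2)$.

**The second term.** Take the point mass at a minimizer of $f$, and form a second distribution by moving mass $s=3\alpha/\operatorname{osc}(f)$ to a maximizer. The two datasets differ in at most $Kns$ entries in expectation. Each changed entry moves the law of $W$ by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. Hence $1/3\le3\varepsilon Kns$, which gives $n\ge\operatorname{osc}(f)/(27K\alpha\varepsilon)$. ∎

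### B.3 The upper bound in Theorem 4.1

*Proof.* The argument covers all $\alpha\le\operatorname{osc}(f)$. For larger $\alpha$, a constant output suffices.

Choose $f'$ with $\|f-f'\|_\infty\le\alpha/4$ and a representation of $f'$ for which the numbers $\sigma_j^2=\max_{x_j}\mathbb E_{\lambda_j}c_j^2$ satisfy
$$\sum_j\sigma_j^2\le\gamma^2:=\Gamma_{\alpha/4}(f)^2+\alpha^2.$$
Run the protocol of Sect. 4.2 with $L=4\varepsilon\gamma^2/\alpha$. Party $j$ uses Laplace noise of scale $\Delta_j/\varepsilon$, where $\Delta_j=\operatorname{osc}(u_j)+2\cdot3^KL$.

**Privacy.** Given the earlier messages, each entry affects the distribution of at most one message. For a sign $Y_{l,i}$, the likelihood ratio is at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$. For the sum of party $j$, the sensitivity is at most $\Delta_j$. So the protocol is $(\varepsilon,0)$-private.

**Bias.** Without clipping, the output is unbiased for $\mathbb E_Pf'$. Nontrivial probes satisfy $|\psi|\le\varepsilon$, so clipping changes the mean by at most $\varepsilon\sum_j\sigma_j^2/L\le\alpha/4$. The total bias is at most $\alpha/2$.

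**Variance.** Since $|u_j|\le\sigma_j$, we have $\mathbb EU_i^2\le9^K\sigma_j^2$ in group $j$. The nontrivial probes contribute at most $\varepsilon\sqrt K\gamma$ to $f'$ in absolute value. Therefore
$$\sum_j\operatorname{osc}(u_j)=\operatorname{osc}\Big(\sum_ju_j\Big)\le2\operatorname{osc}(f)+2\varepsilon\sqrt K\gamma.$$
The standard deviation of the output is thus at most
$$\frac{3^K\gamma}{\sqrt b}+\frac{\sqrt2}b\left(\frac{2\operatorname{osc}(f)}\varepsilon+2\sqrt K\gamma+\frac{8K3^K\gamma^2}\alpha\right).$$
As $\gamma\ge\alpha$, this is at most $\alpha/4$ once $b\ge2^{O(K)}\big(\gamma^2/\alpha^2+\operatorname{osc}(f)/(\alpha\varepsilon)\big)$. Chebyshev's inequality then gives the required accuracy. The extra $\alpha^2$ in $\gamma^2$ is absorbed because $\operatorname{osc}(f)/(\alpha\varepsilon)\ge1$. ∎

## C Proof for Vector-Valued Queries

*Proof of Theorem 4.2.* **Upper bound.** Run the protocol of Sect. 4.2 without clipping, with coordinatewise Laplace noise calibrated to the $\ell_1$ sensitivity. This sensitivity does not depend on $n$. The output is unbiased, with mean squared error at most
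$$\frac{9^K}b\sum_j\max_{x_j}\mathbb E_{\lambda_j}\|c_j\|_2^2+O(n^{-2}).$$
Let $n\to\infty$ and take the infimum over representations.

**Choice of the base distribution.** Let $\mathcal V(\nu)$ be the infimum of $\sum_j\mathbb E_{\nu_j\otimes\lambda_j}\|c_j\|_2^2$ over representations of $f$. Consider the arrays $(r_j(x_j))$ that dominate $(\mathbb E_{\lambda_j}\|c_j(x_j,\psi)\|_2^2)$ for some representation. By Property 2, they form a convex set.

Sion's theorem, applied to $\sum_j\langle\nu_j,r_j\rangle$, shows that the maximum of $\mathcal V$ over all choices of marginals is $\Gamma(f)^2$. Average the maximizing marginals with uniform distributions. This gives $\nu$ with $\mathcal V(\nu)\ge\Gamma(f)^2/2$ and $\nu_*\ge2^{-K}/D$.

**Lower bound.** Let $P=\nu+h$, where $h$ has a smooth density $\pi$ on $\mathcal H$, supported in $\{|h|\le\nu/2\}$. Choose $\pi$ so that $I_\pi(v)=\int(\partial_v\pi)^2/\pi$ is finite for all $v\in\mathcal H$. The law of $W$ is polynomial in $h$, so the van Trees inequality [12] applies. It states that, for each coordinate $k$ and nonzero $v\in\mathcal H$,
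$$\mathbb E(\text{output}_k-\mathbb E_Pf_k)^2\ge\frac{\langle f_k,v\rangle^2}{\int I_{\nu+h}(v)\,\pi(dh)+I_\pi(v)}.$$

The quadratic forms dominated by some $C_KnJ_{\nu,\lambda}$ form a closed convex set. By Theorem 4.3, the integral is therefore at most $C_KnJ_{\nu,\lambda}(v)$ for one $\lambda$ and all $v$. By (4), $I_\pi\le C_KnJ_{\nu,\lambda^0}$ once $n$ exceeds a threshold independent of the protocol. The denominator is then at most $2C_KnJ_{\nu,\lambda'}(v)$, where $\lambda'=(\lambda+\lambda^0)/2$.

Map $v\in\mathcal H$ to $\mathcal Lv=(v_j(x_j;\psi)/\nu_j(x_j))_j$ in $\bigoplus_jL^2(\nu_j\otimes\lambda_j')$. Then $\|\mathcal Lv\|^2=J_{\nu,\lambda'}(v)$, and $\mathcal L$ is injective by (4). The Riesz theorem provides $c^{(k)}$ with
$$\langle f_k,v\rangle=\langle c^{(k)},\mathcal Lv\rangle\ \text{ for all }v\in\mathcal H,\qquad\|c^{(k)}\|^2=\sup_{v\ne0}\frac{\langle f_k,v\rangle^2}{J_{\nu,\lambda'}(v)}.$$
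The first identity says that $f_k-\sum_j\mathbb E_{\lambda_j'}[c_j^{(k)}\psi]$ is constant. So the $c^{(k)}$ together form a representation of $f$. Summing over $k$, the worst-case risk of the protocol is at least
$$\frac{\sum_k\|c^{(k)}\|^2}{2C_Kn}\ge\frac{\mathcal V(\nu)}{2C_Kn}\ge\frac{\Gamma(f)^2}{4C_Kn}.\qquad∎$$

## D Proofs for the Applications

Let $\|h\|_{\rm sp}$ be the maximum of $h_{[K]}[v_1,\dots,v_K]$ over Euclidean unit vectors. Suppose that summing $h$ over any one coordinate gives zero. Then only probes involving all the other parties contribute to $J$. Taking $\nu$ uniform gives
$$\Gamma^*(h)\le\sqrt{KD}\;\varepsilon^{K-1}\|h\|_{\rm sp}.\tag{8}$$

### D.1 Proof of Theorem 4.4

Consider a representation, with $\sigma_j$ as in Sect. B.3. The trivial probes contribute an additive function. The remaining contribution of party $j$ is an inner product in $L^2(\lambda_j)$ between vectors of norms at most $\sigma_j$ and $\varepsilon$. So the non-additive part has $\gamma_2$ norm at most $\varepsilon(\sigma_1+\sigma_2)\le\sqrt2\,\varepsilon(\sigma_1^2+\sigma_2^2)^{1/2}$. This proves the first inequality.

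Conversely, suppose $\|f-g-u-v\|_\infty\le\alpha$. After rescaling and adding a coordinate, write $g=\langle a(x_1),b(x_2)\rangle$ with $\|a\|_2\le\gamma_2(g)$ and $\|b\|_2=1$. For a standard Gaussian vector $z$,
$$g(x_1,x_2)=\sqrt{\pi/2}\ \mathbb E\big[\langle a(x_1),z\rangle\operatorname{sign}\langle b(x_2),z\rangle\big].$$
Use the probe $\varepsilon\operatorname{sign}\langle b(\cdot),z\rangle$. As its weight, use the conditional mean of $\sqrt{\pi/2}\,\langle a(x_1),z\rangle/\varepsilon$ given the probe. This shows that $\Gamma(g)\le2\gamma_2(g)/\varepsilon$. Trivial probes give
$$\Gamma(u+v)\le\operatorname{osc}(u+v)\le\operatorname{osc}(f)+2\alpha+2\gamma_2(g).$$
The triangle inequality for $\Gamma$ finishes the proof. ∎

### D.2 Proof of Theorem 4.5

Write $x_1-1$ and $x_2-1$ in binary. Then $f$ is the sum over positions $k$ of the difference of the $k$th bits, multiplied by the indicator that all more significant bits agree. Each summand has $\gamma_2$ norm at most $2$. So $\gamma_2(f)\le2\lceil\log_2d\rceil$, and Theorems 4.1 and 4.4 give the upper bound.

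For the lower bound we use the Hilbert kernel, a standard witness for comparisons (see [22]). Let $H(x_1,x_2)=1/(x_1-x_2)$ off the diagonal and $0$ on it. Hilbert's inequality states that $\|H\|_{\rm sp}\le\pi$. Direct summation gives $\langle f,H\rangle=\|H\|_1\ge2d(\ln d-1)$.

Let $E=\mathbf 1\mathbf 1^\top/d$ and $h=(I-E)H(I-E)$. Then $h$ has zero row and column sums, and $\|h\|_{\rm sp}\le\pi$. Antisymmetry gives $EHE=0$, so $\|h-H\|_1\le2\|H\mathbf 1\|_1\le2\pi d$. By (7) and (8),
$$\Gamma_{3\alpha}(f)\ge\Gamma_{1/2}(f)\ge\frac{\|H\|_1/2-3\pi d}{\sqrt2\,\pi\varepsilon d}\ge\frac{\ln d-11}{\sqrt2\,\pi\varepsilon}.$$
Apply Theorem 4.1. ∎

### D.3 Proof of Theorem 4.6

The upper bound follows from (6) and Sect. B.3.

For the lower bound, discard at most one symbol from each alphabet and write $\mathcal X_j=[r_j]\times\{-1,1\}$. This changes the claimed rate by a factor $2^{O(K)}$.

There is a sign tensor $\zeta$ on $\prod_j[r_j]$ with $\|\zeta\|_{\rm sp}=O_K(\sqrt{\max_jr_j})$. Indeed, choose its entries independently and uniformly. For fixed unit vectors, Hoeffding's inequality bounds the probability that the multilinear form exceeds $s$ in absolute value by $2e^{-s^2/2}$. Take a union bound over $1/(2K)$-nets of the spheres, of sizes at most $(1+4K)^{r_j}$. The spectral norm is at most twice the maximum over these nets.

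Let $f\big((z_j,y_j)_j\big)=\zeta(z)\prod_jy_j$. Summing $f$ over any party's coordinate gives zero, and $\|f\|_{\rm sp}\le2^{K/2}\|\zeta\|_{\rm sp}$. Taking $h=f$ in (7) and (8) yields
$$\Gamma_{1/2}(f)\ge\frac{D/2}{\sqrt{KD}\,\varepsilon^{K-1}\|f\|_{\rm sp}}=\Omega_K\!\left(\varepsilon^{-(K-1)}\sqrt{D/\max\nolimits_jd_j}\right).$$
Apply Theorem 4.1. ∎

### D.4 Proof of Theorem 4.7

**Upper bound.** Let $f_k(x)$ be the value of $f$ at the center of the dyadic cube of side $2^{-k}$ containing $x$. Both $\|f-f_k\|_\infty$ and $\|f_k-f_{k-1}\|_\infty$ are at most $2^{-k}$. The difference $f_k-f_{k-1}$ is a query on alphabets of sizes $2^{kp_j}$. By (6),
$$\Gamma(f_k-f_{k-1})\le2^{k(q/2-1)}\varepsilon^{-(K-1)}.$$
The same representation is valid on any finer partition. Let $k_0$ be the first index with $2^{-k_0}\le\alpha/2$. Since $q\ge3$ and $f_0$ is constant, summing gives $\Gamma(f_{k_0})=O(\alpha^{1-q/2}\varepsilon^{-(K-1)})$. Apply Sect. B.3 to $f_{k_0}$ with accuracy $\alpha/2$.

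**Lower bound.** Take a grid with $r=\lfloor1/(12\alpha)\rfloor\ge2$ points per axis, spaced $12\alpha$ apart. Every function from this grid to $[-6\alpha,6\alpha]$ is $1$-Lipschitz and has a $1$-Lipschitz extension to the cube. After division by $6\alpha$, these are all the bounded queries on alphabets of sizes $r^{p_j}$, to be answered with accuracy $1/6$. By Theorem 4.6, one of them needs $\Omega_K(r^q\varepsilon^{-2(K-1)})$ samples. ∎
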